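# The Number of Subproblems Needed by Hybrid Smoothing Methods for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid algorithms of Lin and Fukushima seek a B-stationary point of a mathematical program with complementarity constraints (MPCC) by solving finitely many smoothed problems and face problems, the latter having prescribed active sets. We determine how many face problems the best deterministic method of this type needs. The constraints are $m$ complementary pairs of variables. The objective is smooth and strongly convex with known Hessian bounds, and is seen only at the exact solutions of the subproblems. If the condition number may be exponential in $m$, the answer is $\Theta(2^m/\sqrt m)$ when the smoothed problems are solved locally and $\Theta(2^{m/2}/m^{1/4})$ when they are solved globally. It is exactly $m+1$ when they are solved globally and identified indices may be fixed in them. The lower bounds hold however many smoothed problems are solved, and the upper bounds need no nondegeneracy assumption. For randomized methods, with all subproblems counted, the first two orders become $2^{m/2}$ and $2^{m/4}$, up to a factor $O(\sqrt m)$.

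**Key Words.** mathematical program with complementarity constraints, B-stationarity, hybrid method, active set identification, finite termination, oracle complexity.

## 1 Introduction

Smoothing methods for mathematical programs with complementarity constraints (MPCCs) reach the feasible region only in the limit. To finish exactly, one must at some stage choose the active sets and solve the resulting nonlinear program. We study how often this choice has to be repeated for the problem

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & z=(x,y),\quad x\ge 0,\quad y\ge 0,\quad x^Ty=0,
\end{aligned}\tag{$P$}
$$

where $x,y\in\Re^m$ and $f$ belongs to the class

$$\mathcal C(m,\kappa):=\{f\in C^\infty(\Re^{2m})\mid I\preceq\nabla^2f(z)\preceq\kappa I\ \text{ for all } z\}.$$

This is a favorable setting. The MPCC-linear independence constraint qualification (MPCC-LICQ) holds everywhere, and every choice of active sets gives a strongly convex program, which we call a *face problem*.

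Available approaches include smoothing [4], regularization [14], and active-set or branch methods [5, 7]. Lin and Fukushima [8] combined smoothing with face problems in their Algorithms H, HIA and HIS, and obtained finite termination under assumptions on the generated sequence. Recent two-phase methods also end with a finite sequence of face problems [11, 12]. For problem (P), however, finiteness already follows by enumerating $2^m$ faces. The question is how much the smoothed problems can save.

We answer this for all deterministic methods that learn about $f$ only from these subproblems. For $\kappa\ge 2^{Cm}$, with $C$ an absolute constant, the optimal worst-case numbers are as follows.

| Smoothed problems (free of charge) | Face problems needed |
|---|---|
| solved locally | $\Theta(2^m/\sqrt m)$ |
| solved globally | $\Theta(2^{m/2}/m^{1/4})$ |
| solved globally, and indices may be fixed in them | $m+1$ |

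Thus global smoothing reduces the count to its square root and no further. No identification function, index strategy or rule for the smoothing parameter can give the scheme of [8] a polynomial bound on this class. Feeding the identified indices back into the smoothed problem, which the algorithms of [8] do not do, gives a linear bound. All three upper bounds hold for every $\kappa$ and do not depend on it.

The closest earlier bounds concern local search on the discrete cube. Llewellyn, Tovey and Trick [9] showed that its deterministic query complexity lies between $\Omega(2^m/\sqrt m)$ and $O(2^m\log m/\sqrt m)$. Aldous [1] and Zhang [17] treated randomized search. Lemmas 3.1 and 4.1 below adapt the separator algorithm and the adversary of [9]. We also borrow three general ideas: resisting oracles [10], hiding a discrete search problem in a smooth function [16], and fixing variables by a proximity estimate [15]. A lower bound for the classical active-set method on a box is given in [3]. These works do not involve a smoothing oracle, and we know of no earlier counterpart of the last two rows of the table.

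Section 2 defines the methods under study. Section 3 presents the algorithms and Section 4 the matching lower bounds. Section 5 treats randomization and other subproblems. Throughout, $\mathcal F$ is the feasible region of (P), $\operatorname{supp}z:=\{l\mid z_l\ne0\}$, $\mathbf 1$ is the vector of ones, $\mathbf 1_\sigma$ is the indicator vector of a set $\sigma$, and

$$U(d):=2^d/\sqrt d,$$

which is increasing for $d\ge1$.

## 2 Preliminaries

The $i$th *pair* consists of the coordinates $z_i=x_i$ and $z_{m+i}=y_i$. It is *biactive* at $z$ if both vanish. A point of $\mathcal F$ is *nondegenerate* if it has no biactive pair.

**Definition 2.1** A *pattern* is a set $\sigma\subseteq\{1,\cdots,2m\}$ containing at most one coordinate of each pair. It is *complete* if $|\sigma|=m$. The *face problem* for $\sigma$ is

$$\min\ f(z)\quad\text{s.t.}\quad z\in\mathcal F_\sigma:=\{z\ge0\mid\operatorname{supp}z\subseteq\sigma\}.\tag{2.1}$$

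Its unique stationary point is denoted by $p(\sigma)$ and its optimal value by $v(\sigma)$.

These are the subproblems (3.6) and (3.32) of [8]. The complete patterns are the vertices of a cube $\mathcal Q_m$, two of them being neighbors if they differ in one pair. Those containing $\sigma$ form a subcube $\mathcal Q(\sigma)$ of dimension $m-|\sigma|$.

**Definition 2.2** A point $z\in\mathcal F$ is *B-stationary* if no direction tangent to $\mathcal F$ at $z$ is a first-order descent direction. Equivalently, $\partial_lf(z)=0$ for $l\in\operatorname{supp}z$, and $\partial_lf(z)\ge0$ whenever $l$ belongs to a biactive pair.

At a solution of (2.1), this is the multiplier test of [8]. A B-stationary point $z$ equals $p(\sigma)$ for every pattern $\sigma\supseteq\operatorname{supp}z$.

Suppose that $s$ is complete and $p(s)$ is not B-stationary. Then some coordinate $l\notin s$ of a biactive pair has $\partial_lf(p(s))=-\lambda<0$. Take the first such $l$, and let $s^+$ be the neighbor of $s$ that contains it. Increasing coordinate $l$ by $\lambda/\kappa$ shows that

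$$v(s^+)\le v(s)-\Delta(s),\qquad\Delta(s):=\lambda^2/(2\kappa)>0.\tag{2.2}$$

For $\epsilon>0$, the *smoothed problem* of [4, 8] is

$$\min\ f(z)\quad\text{s.t.}\quad x_i>0,\quad y_i>0,\quad x_iy_i=\epsilon^2,\quad i=1,\cdots,m.\tag{$P_\epsilon$}$$

For an incomplete pattern $\tau$, problem $(P_{\epsilon,\tau})$ constrains the pairs met by $\tau$ as in $\mathcal F_\tau$ and smooths the other pairs. Thus $(P_{\epsilon,\emptyset})$ is $(P_\epsilon)$. All these feasible sets are closed and disjoint from $\mathcal F$, and global minimizers exist.

**Definition 2.3** A *hybrid method* knows $m$ and $\kappa$ and poses subproblems one at a time, each determined by the earlier answers. An answer consists of a solution of the subproblem, together with the value and all derivatives of $f$ at that point. The method terminates when a face problem returns a B-stationary point.

The stopping rule is no real restriction, since a B-stationary point obtained in any other way is confirmed by one more face problem.

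**Definition 2.4** Face problems are allowed in each of the following models.

- In *Model L*, a solver returns a local minimizer of $(P_\epsilon)$.
- In *Model G*, a solver returns a global minimizer of $(P_\epsilon)$.
- In *Model F*, a solver returns a global minimizer of any problem $(P_{\epsilon,\tau})$.

For a given $f$, a solver is any map assigning such a point to each smoothed problem. We let $N_L$, $N_G$, $N_F$ be the least $N$ such that some hybrid method in the respective model terminates after at most $N$ face problems, for every $f\in\mathcal C(m,\kappa)$ and every solver.

With any deterministic parameter rules, Algorithms H, HIA and HIS belong to Model L or G, according to whether they use a local or a global solver.

We need the following standard consequence of Harper's vertex isoperimetric theorem.

**Lemma 2.1** [6] *There is an absolute constant $c_1>0$ such that every $B\subseteq\mathcal Q_d$ with $|B|\le2^{d-1}$ has at least $c_1|B|/\sqrt d$ neighbors outside $B$.*

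## 3 Hybrid Algorithms with A Priori Bounds

Every procedure in this section stops as soon as a face problem returns a B-stationary point.

### 3.1 Search in a subcube

**Lemma 3.1** *Let $\sigma$ be a pattern such that $\operatorname{supp}p(s)\supseteq\sigma$ for all $s\in\mathcal Q(\sigma)$, and put $d:=m-|\sigma|$. Then a B-stationary point can be found with at most $9U(d)$ face problems if $d\ge1$, and with one if $d=0$.*

*Proof:* If $d=0$, then $p(\sigma)$ is nondegenerate and hence B-stationary. Let $d\ge1$. By the hypothesis, the map $s\mapsto s^+$ does not leave $\mathcal Q(\sigma)$.

Put $J:=\lfloor\log_2d\rfloor$. Among the $d$ pairs not met by $\sigma$, choose disjoint blocks $I_1,\cdots,I_J$ of sizes $n_j:=\lfloor d/2^j\rfloor\ge d/2^{j+1}$. Let $\omega_j(s)$ count the pairs of $I_j$ in which $s$ contains the $x$-coordinate. Starting from $S_0:=\mathcal Q(\sigma)$, we construct sets $S_j$ with two properties:

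(a) every vertex of $\mathcal Q(\sigma)\setminus S_j$ adjacent to $S_j$ has been solved;

(b) for $j\ge1$, the vertex $b$ of least value solved so far satisfies $b^+\in S_j$. Ties are decided in favor of the earlier vertex.

At stage $j$, solve all $s\in S_{j-1}$ with $\omega_j(s)=\lfloor n_j/2\rfloor$, and update $b$. By (2.2), $b^+$ is unsolved. It lies in $S_{j-1}$, by (a) if $b$ is new and by (b) otherwise. Hence it lies in one of the two parts of $S_{j-1}$ given by $\omega_j<\lfloor n_j/2\rfloor$ and $\omega_j>\lfloor n_j/2\rfloor$. Let $S_j$ be that part. Since $\omega_j$ changes by at most one along an edge, (a) and (b) hold again.

Finally, solve all of $S_J$. If the procedure had still not stopped, the same argument would give an unsolved vertex $b^+\in S_J$, which is impossible.

The blocks are disjoint, so $|S_j|\le2^{d-j}$. Since $\binom n{\lfloor n/2\rfloor}\le2^n/\sqrt n$, stage $j$ costs at most $|S_{j-1}|/\sqrt{n_j}\le2^{(3-j)/2}U(d)$. These costs sum to less than $7U(d)$, and $|S_J|\le2^{d+1}/d\le2U(d)$. $\square$

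### 3.2 Identification with a certificate

Instead of estimating the active sets at a limit point, we certify that some coordinates are positive at all good points of a subcube. For an incomplete pattern $\tau$, put

$$\mathcal F^\tau:=\bigcup_{s\in\mathcal Q(\tau)}\mathcal F_s,\qquad f^*_\tau:=\min_{z\in\mathcal F^\tau}f(z).$$

Let $\tilde z\in\mathcal F^\tau$ and $\eta>0$. We call $(\tilde z,\eta)$ a *certificate for $\tau$* if $f(\tilde z)\le f^*_\tau+\eta$ and every positive coordinate of $\tilde z$ exceeds $\sqrt{8\eta}$.

**Lemma 3.2** *Let $(\tilde z,\eta)$ be a certificate for $\tau$. If $s\in\mathcal Q(\tau)$, both $z$ and $\tilde z$ lie in $\mathcal F_s$, and $f(z)\le f^*_\tau+\eta$, then $\operatorname{supp}z\supseteq\operatorname{supp}\tilde z$. In particular, this holds for $z=p(s)$.*

*Proof:* Strong convexity gives $\frac12\|z-p(s)\|^2\le f(z)-v(s)\le\eta$, and likewise for $\tilde z$. Hence $\|z-\tilde z\|\le\sqrt{8\eta}$, which proves the inclusion. The last assertion follows from $f(p(s))\le f(\tilde z)$. $\square$

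**Lemma 3.3** *Given $\bar\eta>0$ and a number $g\ge\|\nabla f(0)\|$, a certificate for $\tau$ with $\eta\le\bar\eta$ can be computed from a global minimizer of a single problem $(P_{\epsilon,\tau})$.*

*Proof:* Put

$$M:=g+\kappa(2g+3),\qquad\eta:=(9\kappa)^{-m}\min\{1,\bar\eta\},\qquad\epsilon:=\eta/(3M\sqrt m).$$

By strong convexity, $f(z)\le f(0)+1$ implies $\|z\|\le2g+2$. Moreover, $f$ is $M$-Lipschitz on the ball $\|z\|\le2g+3$, and $f^*_\tau\le f(0)$.

Take a minimizer of $f$ on $\mathcal F^\tau$. Adding a suitable number in $(0,\epsilon]$ to both coordinates of each smoothed pair makes it feasible to $(P_{\epsilon,\tau})$. So the optimal value of that problem is at most $f^*_\tau+M\sqrt{2m}\,\epsilon\le f(0)+1$. In the global minimizer returned by the solver, set a smaller coordinate of each smoothed pair to zero. This moves the point by at most $\sqrt m\,\epsilon$ and gives $\tilde z\in\mathcal F^\tau$ with

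$$f(\tilde z)\le f^*_\tau+\eta.\tag{3.1}$$

Now, while some coordinate satisfies $0<\tilde z_l\le\sqrt{8\eta}$, set it to zero and multiply $\eta$ by $9\kappa$. This step preserves (3.1). Indeed, increasing $\tilde z_l$ keeps the point in $\mathcal F^\tau$, so (3.1) and the estimate used for (2.2) give $-\partial_lf(\tilde z)\le\sqrt{2\kappa\eta}$. Setting $\tilde z_l$ to zero therefore raises $f$ by at most

$$\sqrt{2\kappa\eta}\,\sqrt{8\eta}+4\kappa\eta\le8\kappa\eta.$$

After at most $m$ steps we have a certificate, and $\eta\le\bar\eta$. $\square$

The last loop resembles the index addition of Algorithm HIA, but it solves no subproblems.

### 3.3 Two hybrid algorithms

The first algorithm has an integer parameter $d\in\{1,\cdots,m\}$.

**Algorithm G:**

**Step 0:** Solve the face problem for any complete pattern $s_0$. Set $g:=\|\nabla f(p(s_0))\|+\kappa\|p(s_0)\|$, $\bar\eta:=\Delta(s_0)/2$, $\sigma_0:=\emptyset$ and $k:=1$.

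**Step 1:** Use Lemma 3.3 with $\tau=\emptyset$ to obtain a certificate $(\tilde z^k,\eta_k)$ with $\eta_k\le\bar\eta$. Set $\sigma_k:=\operatorname{supp}\tilde z^k$.

**Step 2:** If $m-|\sigma_k|\le d$, finish by applying Lemma 3.1 to $\sigma_k$.

**Step 3:** Solve the face problem for any $s_k\in\mathcal Q(\sigma_k)$. Set $\bar\eta:=\min\{\eta_k,\Delta(s_k)/2\}$ and $k:=k+1$, and go to Step 1.

**Theorem 3.1** *In Model G, for every $\kappa\ge1$, Algorithm G terminates after at most $2^{m-d}+9U(d)$ face problems and $2^{m-d}$ smoothed problems.*

*Proof:* By Lemma 3.2, each $\sigma_k$ satisfies the hypothesis of Lemma 3.1. Let $1\le k<j$. By (2.2),

$$f(\tilde z^j)\le f^*_\emptyset+\Delta(s_k)/2<v(s_k).$$

Hence $\tilde z^j\notin\mathcal F_{s_k}$, and so $\sigma_j\ne\sigma_k$. If $\mathcal Q(\sigma_j)$ meets $\mathcal Q(\sigma_k)$, then $\eta_j\le\eta_k$ and Lemma 3.2 give $\sigma_j\supseteq\sigma_k$.

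It follows that the subcubes $\mathcal Q(\sigma_k)$ of any one dimension $e$ are pairwise disjoint, so there are at most $2^{m-e}$ of them. Step 3 is therefore executed at most $\sum_{e=d+1}^m2^{m-e}=2^{m-d}-1$ times. Adding Steps 0 and 2 gives the result. $\square$

**Algorithm F:** Proceed as in Algorithm G, but take $\tau=\sigma_{k-1}$ in Step 1 and omit Step 2.

**Theorem 3.2** *In Model F, for every $\kappa\ge1$, Algorithm F terminates after at most $m+1$ face problems and $m$ smoothed problems.*

*Proof:* We show by induction that $\sigma_0\subsetneq\sigma_1\subsetneq\cdots$. Suppose that this holds up to $\sigma_k$. Then $\operatorname{supp}p(s_k)\supseteq\sigma_k$, trivially for $k=0$ and by Lemma 3.2 otherwise. If $\sigma_k$ is complete, the algorithm stops.

If it does not stop, then $s_k^+\in\mathcal Q(\sigma_k)$, and (2.2) gives

$$f(\tilde z^{k+1})\le f^*_{\sigma_k}+\Delta(s_k)/2<v(s_k).$$

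Thus $\sigma_{k+1}\ne\sigma_k$, which settles the case $k=0$. For $k\ge1$ we also have $v(s_k)\le f(\tilde z^k)\le f^*_{\sigma_{k-1}}+\eta_k$. The point $\tilde z^{k+1}$ lies in some $\mathcal F_s$ with $s\in\mathcal Q(\sigma_k)\subseteq\mathcal Q(\sigma_{k-1})$, and this face contains $\tilde z^k$. Lemma 3.2 gives $\sigma_{k+1}\supseteq\sigma_k$.

Hence $|\sigma_k|\ge k$, and the algorithm stops with $k\le m$. $\square$

## 4 Lower Bounds for Hybrid Methods

We hide a discrete search problem in an arbitrarily small ball around a feasible point, while keeping the Hessian bounds fixed. We then arrange that the smoothed problems reveal nothing about the contents of such balls.

### 4.1 Labellings of the cube

Let $d\ge1$ and $V:=2^{d+2}$. A *labelling* $T$ assigns to each $s\in\mathcal Q_d$ a label $(r(s),\pi(s))$. Here $r(s)\in\{0,\cdots,V-1\}$ is a rank, and $\pi(s)$ is either $s$ or a neighbor of smaller rank. We call $s$ a *sink* if $\pi(s)=s$.

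**Lemma 4.1** *There are an absolute constant $c_0>0$ and a strategy for answering label queries with the following property. After fewer than $c_0U(d)$ queries, the answers agree with a labelling that has exactly one sink, of rank $0$, and this sink has not been queried.*

*Proof:* We keep a connected set $W$ of unlabelled vertices, initially $\mathcal Q_d$, and assign the ranks $2^d-1,\cdots,1,0$ in this order. A labelled vertex keeps its label.

When $s\in W$ is queried, let $W'$ be a largest component of $W\setminus\{s\}$. The set $W\setminus W'$ is connected. Take a spanning tree of it rooted at $s$, rank its vertices in order of decreasing depth, and let each point to its parent. Let $s$ point to a neighbor in $W'$, and replace $W$ by $W'$. At any time, a rooted spanning tree of $W$ completes the labelling in the same way, with its root as the only sink.

This strategy works at least until $|W|\le2^{d-1}$ for the first time. Let $Z$ be the set queried by then. Each component of $\mathcal Q_d\setminus Z$ lies in $W$ or in a discarded component. A discarded component is no larger than the one retained at the same step. So every component of $\mathcal Q_d\setminus Z$ has at most $2^{d-1}$ vertices.

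If $|Z|\le2^{d-1}$, some union $B$ of these components satisfies $2^{d-2}\le|B|\le2^{d-1}$. Its outside neighbors lie in $Z$, so Lemma 2.1 gives $|Z|\ge c_1U(d)/4$. Take $c_0:=\min\{1/2,c_1/4\}$. $\square$

### 4.2 Convex objectives built from labellings

Let $1\le d<m$, and write $z=(u,w)$, where $w$ consists of the last $d$ pairs. We identify $\mathcal Q_d$ with the complete patterns of $w$.

Fix a labelling $T$, and call $s\cap\pi(s)$ the *exit* of $s$. Different vertices have different exits, because two vertices cannot point to each other. Let $\mathcal E$ consist of the sinks and all incomplete patterns of $w$. For $\tau\in\mathcal E$, define

$$
(h_\tau,\hat\tau):=\begin{cases}(r(s),\ s),&\text{if $\tau$ is the exit of $s$,}\\ (V+d-|\tau|,\ \tau),&\text{if $\tau$ is not an exit,}\end{cases}
$$

and

$$\ell_\tau(w):=h_\tau-(V+d+1)\sum_{l\notin\hat\tau}w_l,\qquad o_\tau:=(0,\mathbf 1_\tau),\qquad A:=2d+3.$$

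**Lemma 4.2** *There is a number $R>0$, depending only on $d$, such that every labelling $T$ admits a nonnegative function $b_T\in C^\infty(\Re^{2m})$ with the following properties:*

(i) *$b_T(z)=0$ for $\|z\|\ge R$, and $-2I\preceq\nabla^2b_T\preceq2^{O(d)}I$, with an absolute implied constant;*

(ii) *for each $\tau\in\mathcal E$, we have $b_T(z)=A\ell_\tau(w)+\|z-o_\tau\|^2-2\|z\|^2+A$ near $o_\tau$.*

*Proof:* We first show that distinct $\tau,\tau'\in\mathcal E$ satisfy

$$\ell_\tau(\mathbf 1_{\tau'})\le h_{\tau'}-1=\ell_{\tau'}(\mathbf 1_{\tau'})-1.\tag{4.1}$$

If $\tau'\not\subseteq\hat\tau$, the left side is at most $-1$, which suffices. Otherwise it equals $h_\tau$, and we need $h_{\tau'}>h_\tau$. There are three cases.

- If $\tau$ is not an exit, then $|\tau'|<|\tau|\le d-1$. So $\tau'$ is not an exit either, and $h_{\tau'}>h_\tau$.
- If $\tau$ is an exit and $\tau'$ is not, then $h_{\tau'}>V>h_\tau$.
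- If $\tau$ and $\tau'$ are the exits of $s$ and $s'\ne s$, then $\tau'\subseteq s$ forces $\pi(s')=s$. Hence $r(s')>r(s)$.

Now put

$$q_\tau(z):=A\ell_\tau(w)+\|z-o_\tau\|^2\quad(\tau\in\mathcal E),\qquad q_\infty(z):=2\|z\|^2-A.$$

We have $\|o_\tau-o_{\tau'}\|^2\le2d$ and $\|o_\tau\|^2\le d$. By (4.1), the function $q_\tau$ therefore exceeds all the others, including $q_\infty$, by at least $3$ at $o_\tau$. Each difference $q_\infty-q_\tau$ is $\|z\|^2$ plus an affine function of $w$ with coefficients of size $2^{O(d)}$. Thus $q_\infty$ exceeds all the others by at least $2$ for $\|z\|\ge R$, for a suitable $R=2^{O(d)}$.

We combine these functions by a regularized maximum [2]. Fix an even $C^\infty$ probability density $\psi$ supported in $[-1,1]$, and let

$$\Lambda(t):=\int\max_j(t_j+\xi_j)\prod_j\psi(\xi_j)\,d\xi.$$

This function is smooth and convex, and $\Lambda(t)\ge\max_jt_j$. It equals $t_j$ whenever $t_j$ exceeds all other entries by at least $2$. Its gradient is a probability vector, and its second partial derivatives are bounded by $\int|\psi'|$.

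Let $q$ be the vector of all the $q_\tau$ and $q_\infty$, and set $b_T:=\Lambda(q)-q_\infty$. Nonnegativity, the bound on the support and (ii) follow at once. Furthermore,

$$\nabla^2b_T=\sum_j\partial_j\Lambda\,\nabla^2q_j+\sum_{i,j}\partial_i\partial_j\Lambda\,\nabla q_i\nabla q_j^T-4I.$$

The first sum lies between $2I$ and $4I$. The second is positive semidefinite. It has at most $(3^d+1)^2$ terms, each of norm $2^{O(d)}$ for $\|z\|\le R$. This proves (i). $\square$

Next let $\varphi(u)$ be quadratic with $4I\preceq\nabla^2\varphi\preceq180I$, and put

$$f_0(z):=\varphi(u)+2\|w\|^2.$$

For a pattern $\rho$ of $u$, let $u(\rho)$ minimize $\varphi$ on the corresponding face. We call the B-stationary points of $\varphi$ *centers*. Let $\delta_0>0$ be less than half the least distance between distinct points $u(\rho)$.

To *equip* a center $c$, choose a labelling $T_c$ and a radius $\delta_c\in(0,\delta_0]$, and put $t_c:=\delta_c/R$. Define

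$$f(z):=f_0(z)+\sum_{c\text{ equipped}}t_c^2\,b_{T_c}\Big(\frac{z-(c,0)}{t_c}\Big).\tag{4.2}$$

The summands are supported in disjoint balls of radii $\delta_c$, and the scaling does not change their Hessian bounds. Hence there is an absolute constant $C$ such that, with $\kappa_m:=2^{Cm}$,

$$f\ge f_0,\qquad2I\preceq\nabla^2f\preceq(\kappa_m-1)I.\tag{4.3}$$

**Lemma 4.3** *Consider the face problem for (4.2) with pattern $\rho$ on $u$ and pattern $\sigma$ on $w$.*

(i) *If $u(\rho)$ is not an equipped center, the answer is the same as for $f_0$. It is not B-stationary unless $u(\rho)$ is a center.*

(ii) *If $u(\rho)=c$ is an equipped center, the answer is determined by $\delta_c$ and at most two label queries to $T_c$. It is B-stationary if and only if $\sigma$ is a sink of $T_c$.*

*Proof:* In case (i), $f=f_0$ near $(u(\rho),0)$, so this point is the solution. Both assertions follow.

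In case (ii), let $\tau$ be the exit of $\sigma$ if $\sigma$ is complete, and let $\tau:=\sigma$ otherwise. Then $\tau\in\mathcal E$ and $\tau\subseteq\sigma\subseteq\hat\tau$. By Lemma 4.2(ii),

$$\nabla f(c,t_c\mathbf 1_\tau)=\big(\nabla\varphi(c),\ t_cA\nabla\ell_\tau\big).$$

The second block vanishes on $\hat\tau$ and is negative elsewhere. Hence $(c,t_c\mathbf 1_\tau)$ solves the face problem. If $\sigma$ is a sink, this point is B-stationary. Otherwise $\tau$ is incomplete, and a pair missed by $\tau$ has a coordinate outside $\hat\tau$, so the test fails.

The point and the form of $f$ near it depend on $T_c$ only through $(\tau,h_\tau,\hat\tau)$. This triple is determined by the label of $\sigma$ if $|\sigma|=d$, and by the labels of the two vertices containing $\sigma$ if $|\sigma|=d-1$. Otherwise it does not depend on $T_c$. $\square$

### 4.3 Globally solved smoothed problems

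Take $\varphi(u):=2\|u-\mathbf 1\|^2$ and $\delta_0:=1/4$. Then $u(\rho)=\mathbf 1_\rho$, and the centers are the $K:=2^{m-d}$ points $\mathbf 1_\rho$ with $\rho$ complete. If $x_iy_i=\epsilon^2$, then

$$(x_i-1)^2+(y_i-1)^2=(x_i+y_i-1)^2+1-2\epsilon^2.\tag{4.4}$$

The global minimizers of $(P_\epsilon)$ for $f_0$ can therefore be written as $z_c(\epsilon)$, where $c$ runs over the centers. All have $w=\epsilon\mathbf 1$. For $\epsilon<1/2$, each pair of $u$ has sum $1$, with its larger coordinate in $\operatorname{supp}c$. For $\epsilon\ge1/2$, all the points $z_c(\epsilon)$ equal $\epsilon\mathbf 1$.

The point $z_c(\epsilon)$ has distance at least $\epsilon$ from $(c,0)$, and at least $1/2$ from $(c',0)$ for every other center $c'$. Together with $f\ge f_0$, this gives the next lemma.

**Lemma 4.4** *If $c$ is unequipped or $\delta_c<\epsilon$, then $f=f_0$ near $z_c(\epsilon)$, and $z_c(\epsilon)$ is a global minimizer of $(P_\epsilon)$ for $f$.*

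**Theorem 4.1** *Let $1\le d<m$, $\kappa\ge\kappa_m$ and $n:=\lceil\min\{2^{m-d},c_0U(d)/2\}\rceil$. For every hybrid method that always terminates in Model G, there is an $f\in\mathcal C(m,\kappa)$ on which it solves at least $n$ face problems, whichever global solver is used. Moreover, $f$ can be chosen so that (P) has a unique global solution and all its B-stationary points are nondegenerate.*

*Proof:* We answer the subproblems while constructing $f$. Initially no center is equipped.

A new problem $(P_\epsilon)$ is answered by $z_c(\epsilon)$ and the derivatives of $f_0$, where $c$ is the first unequipped center in a fixed order. A repeated problem receives its earlier answer.

When a face problem has $u(\rho)=c$ for the first time, we equip $c$. We choose $\delta_c$ smaller than all values of $\epsilon$ and all radii used so far, and start the strategy of Lemma 4.1 for $T_c$. Face problems are answered by Lemma 4.3.

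As long as fewer than $n$ face problems have been posed, an unequipped center remains and each labelling has received fewer than $c_0U(d)$ queries. So no B-stationary point has been returned. By Lemmas 4.1, 4.3 and 4.4, all answers are correct for one function of the form (4.2). They would remain correct for this function if the method posed only smoothed problems from then on. Since the method always terminates, it must eventually pose an $n$th face problem.

Stop just before that problem. Complete the labellings as in Lemma 4.1. Equip the remaining centers by the same rule for the radii, each with a labelling whose only sink has rank $0$. All earlier answers stay correct. By Lemma 4.3, each center now carries exactly one B-stationary point, and there are no others. This point is nondegenerate and has value $2(m-d)+At_c^2$. The radii are distinct, so the global solution is unique.

It remains to remove the dependence on the solver. For each of the finitely many $\epsilon$ requested, $f$ and $f_0$ have the same optimal value in $(P_\epsilon)$. Hence all global minimizers for $f$ are among the points $z_c(\epsilon)$. At each such point that was not returned, add a small smooth nonnegative function that is positive there and has compact support avoiding $\mathcal F$ and all returned points. By the slack in (4.3), $f$ stays in $\mathcal C(m,\kappa)$. The answers are unchanged, and each smoothed problem posed so far now has a unique global minimizer. $\square$

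**Remark 4.1** For this $f$, global minimizers of $(P_\epsilon)$ converge as $\epsilon\to0$ to the unique global solution, which is nondegenerate. Thus the MPCC-LICQ, the second-order necessary condition and the asymptotically weak nondegeneracy assumed in [8, Theorems 3.1 and 3.5] all hold.

### 4.4 Locally solved smoothed problems

**Theorem 4.2** *If $m\ge3$ and $\kappa\ge\kappa_m$, then $N_L\ge c_0U(m-2)/2$. This holds even if the solver follows one smooth curve of local minimizers satisfying the second-order sufficient condition.*

*Proof:* Take $d=m-2$, write $u=(x,y)\in\Re^2\times\Re^2$, and put

$$\varphi(u):=6x^TDx+6(y+\mathbf 1)^TD(y+\mathbf 1),\qquad D:=\begin{pmatrix}6&-7\\-7&9\end{pmatrix}.$$

Here $\frac13I\preceq D\preceq15I$ and $D\mathbf 1=(-1,2)^T$. A center must have $x=0$, because shrinking $x$ is feasible. Its part $y$ then minimizes $\varphi(0,\cdot)$ over $y\ge0$. Hence the only center $c$ is $x=0$, $y=(1/6,0)^T$. Equip it with $\delta_c:=\min\{\delta_0,1/10\}$.

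For $\epsilon>0$, the equations $\xi\zeta=\epsilon^2$ and $\xi^2=\zeta(1+\zeta)$ have a unique positive solution, which is smooth in $\epsilon$. Parametrize the two smoothed pairs by $x_i=\xi e^{t_i}$ and $y_i=\zeta e^{-t_i}$. At $t=0$, the gradient of $\varphi/12$ with respect to $t$ is $(\xi^2-\zeta(1+\zeta))D\mathbf 1=0$. Its Hessian is

$$(\xi^2+\zeta^2)D+2\xi^2\operatorname{diag}(-1,2)=\zeta^2D+\xi^2\begin{pmatrix}4&-7\\-7&13\end{pmatrix}\succ0.$$

Together with $w=\epsilon\mathbf 1$, this gives a curve of local minimizers for $f_0$ that satisfy the second-order sufficient condition.

On this curve $y_1=y_2$, so its distance from $(c,0)$ is at least $1/(6\sqrt2)>\delta_c$. The solver may therefore return it for $f$, and these answers do not depend on $T_c$. Answer the face problems by Lemmas 4.1 and 4.3. Fewer than $c_0U(d)/2$ of them cannot produce a B-stationary point. $\square$

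Unlike the minimizers in Remark 4.1, this curve is not asymptotically weakly nondegenerate. It converges to the origin, which is not B-stationary.

### 4.5 Smoothed problems with fixed indices

**Theorem 4.3** *If $\kappa\ge3$, then $N_F\ge m+1$.*

*Proof:* We answer truthfully for a current objective $f$ with three properties:

- $\sup_z\|\nabla^2f(z)-2I\|<1$;
- there is exactly one B-stationary point $\bar z$;
- $f(z)-\|z-\bar z\|^2$ is constant near $\bar z$.

Initially $f(z)=\|z\|^2$.

Suppose that the method poses a face problem with $\bar z\in\mathcal F_\sigma$ while $\bar z$ has a biactive pair. Choose a coordinate $l\notin\sigma$ of this pair. Take a closed ball about $\bar z$ on which the third property holds, with radius $\delta$ smaller than every positive coordinate of $\bar z$. Make it so small that it avoids all earlier returned points and the feasible sets of all earlier smoothed problems. Let $\chi$ be smooth, supported inside the ball, and equal to $1$ for $\|z-\bar z\|\le\delta/2$. Before answering, replace $f$ by $f-2\gamma z_l\chi(z)$ with $\gamma>0$ small. The Hessian bound and all earlier answers remain valid.

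Any B-stationary point $z$ of the new function lies in the ball. So $\operatorname{supp}z\supseteq\operatorname{supp}\bar z$, and $\bar z-z$ is a feasible direction. The derivative in this direction is $-2\|z-\bar z\|^2+O(\gamma)$, which forces $\|z-\bar z\|<\delta/2$ for small $\gamma$. In that region the new function is $\|z-\bar z'\|^2$ plus a constant, where $\bar z':=\bar z+\gamma\mathbf 1_{\{l\}}$. Definition 2.2 leaves only $z=\bar z$ and $z=\bar z'$, and the first is excluded by $\partial_lf(\bar z)=-2\gamma$. Thus the three properties hold with $\bar z'$, and $\bar z'\notin\mathcal F_\sigma$.

Each modification removes one biactive pair, so the first $m$ face problems all fail. Between face problems the objective is fixed, so a method that always terminates must pose another one. $\square$

Combining the two sections gives our main result.

**Theorem 4.4** *For $m\ge3$ and $\kappa\ge\kappa_m$, with absolute implied constants,*

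$$N_L=\Theta\big(2^m/\sqrt m\big),\qquad N_G=\Theta\big(2^{m/2}/m^{1/4}\big),\qquad N_F=m+1.$$

*The upper bounds hold for every $\kappa\ge1$ and are attained by methods that solve no more smoothed problems than face problems.*

*Proof:* For $N_L$, use Lemma 3.1 with $\sigma=\emptyset$ and Theorem 4.2. For $N_G$, use Theorems 3.1 and 4.1 with $d:=\lfloor m/2+(\log_2m)/4\rfloor$. Both $2^{m-d}$ and $U(d)$ then have order $2^{m/2}/m^{1/4}$. For $N_F$, use Theorems 3.2 and 4.3. In Algorithms G and F, every smoothed problem directly follows a face problem. $\square$

## 5 Further Discussions

### 5.1 Randomized methods

The square-root relation between Models L and G survives randomization, up to polynomial factors. We now count subproblems of both kinds. Let $\tilde N_L$ and $\tilde N_G$ be the least $N$ such that some randomized hybrid method terminates within $N$ subproblems with probability at least $2/3$, for every objective and solver fixed in advance.

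We use the following result of Zhang [17, Theorem 2]. Finding a local minimum of a function $r$ on $\mathcal Q_d$ with bounded error requires $\Omega(2^{d/2}\sqrt d)$ evaluations. The hard functions, given in formula (17) there, have values in $\{0,\cdots,V-1\}$. Such a function defines a labelling, in which each vertex points to its first neighbor of smaller value if there is one. A label costs $d+1$ evaluations, and a constant success probability can be amplified by repetition. Hence

$$\text{finding a sink with probability at least }2/5\text{ requires }\Omega(2^{d/2}/\sqrt d)\text{ label queries.}\tag{5.1}$$

**Theorem 5.1** *For $m\ge3$ and $\kappa\ge\kappa_m$, the number $\tilde N_L$ lies between $\Omega(2^{m/2}/\sqrt m)$ and $O(2^{m/2})$, and $\tilde N_G$ lies between $\Omega(2^{m/4}/\sqrt m)$ and $O(2^{m/4})$.*

*Proof:* For the upper bounds we use sampling as in [1]. After $q$ uniform samples from a set of $n$ vertices, the expected number of vertices with value below all sampled values is at most $n/q$. In Lemma 3.1, we may therefore sample $\lceil2^{d/2}\rceil$ vertices and follow $s\mapsto s^+$ from the best one, at expected cost $O(2^{d/2})$. This handles Model L.

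In Algorithm G, use this search in Step 2. In Step 0, sample $q$ complete patterns and let $\bar\eta$ be half the least of their numbers $\Delta(s)$. By (2.2), every vertex of every $\mathcal Q(\sigma_k)$ has value below all sampled values. Let $X$ be the number of vertices with this property. The proof of Theorem 3.1 shows that Step 3 is executed at most $\sum_{e>d}X/2^e\le X/2^d$ times. The expected total cost is thus $O(q+2^{m-d}/q+2^{d/2})$, which is $O(2^{m/4})$ for $d=\lceil m/2\rceil$ and $q=\lceil2^{m/4}\rceil$. Markov's inequality gives both upper bounds.

The lower bound in Model L follows from (5.1), Lemma 4.3 and the instances of Theorem 4.2.

For Model G, use the setting of Section 4.3 with $d=\lceil m/2\rceil$. Consider a method with bound $N$, stopped after $N$ subproblems. We may assume $N\le\sqrt K/4$, since otherwise there is nothing to prove. Order the centers uniformly at random as $c_1,\cdots,c_K$. Given thresholds $1/4\ge\theta_1>\cdots>\theta_K>0$ and $\theta_0:=\infty$, equip $c_i$ with radius $\theta_i/2$ and with a common labelling $T$. For $\theta_i\le\epsilon<\theta_{i-1}$ the solver returns $z_{c_i}(\epsilon)$, as Lemma 4.4 allows. Below $\theta_K$ it returns any global minimizer.

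The *level* of a run is the largest $i$ such that a face problem with $u(\rho)=c_i$ has been posed, and is initially $0$. A *jump* is a request $\epsilon<\theta_{i+1}$ made at level $i<K$.

We choose the thresholds inductively to make jumps unlikely. Given $\theta_0,\cdots,\theta_i$, consider an auxiliary run that answers every $\epsilon<\theta_i$ by $z_{c_{i+1}}(\epsilon)$ and the derivatives of $f_0$, and stops when the level exceeds $i$. It does not involve the later thresholds, and until it stops it agrees with the true run up to the first jump. The least $\epsilon$ it requests is a positive random variable, and there are finitely many $T$. So we can take $\theta_{i+1}$ small enough that, for every $T$, the first jump occurs at level $i$ with probability at most $1/(10K)$. A jump then has probability at most $1/10$.

Follow the run until it jumps or reaches level $K$. Call a center *exposed* once it has been used by the solver or has occurred as $u(\rho)$. Given the past and the indices of the exposed centers, the index of any other center is uniform over at least $K-N$ values. So the probability that some face problem exposes an index above $K-N$ is at most $N^2/(K-N)\le1/12$. A smoothed problem that is not a jump raises the largest exposed index by at most one. Outside these two bad events, therefore, the level stays below $K$ and no $\epsilon<\theta_K$ is requested.

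Thus, for every $T$, the method terminates without requesting any $\epsilon<\theta_K$ with probability at least $2/3-1/10-1/12>2/5$. By Lemma 4.3, such a run can be simulated with $2N$ label queries, and it finds a sink. Now (5.1) gives $N=\Omega(2^{m/4}/\sqrt m)$. $\square$

### 5.2 Other approximating problems

It is suggested in [8, Section 4.3] that $(P_\epsilon)$ may be replaced by a regularized or a penalized problem. For the number of subproblems, these two substitutes behave very differently.

(I) With the regularization [14], whose constraints are $x,y\ge0$ and $x_iy_i\le\epsilon^2$, the order of $N_G$ is unchanged. Lemma 3.3 still holds, because the regularized optimal value is at most $f^*_\emptyset$ and the same rounding applies. In Section 4.3, the minimizers for $f_0$ now have $w=0$. By (4.4), their part $u$ is as before for $\epsilon<1/2$, and equals $\min\{\epsilon,1\}\mathbf 1$ otherwise. Lemma 4.4 and the proof of Theorem 4.1 apply with $\delta_c<\epsilon^2$ in place of $\delta_c<\epsilon$.

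(II) The lower bounds do not extend to the penalty problem of minimizing $f(z)+\epsilon^{-1}x^Ty$ over $z\ge0$. This is a simple case of exact penalization; see [13]. If $\epsilon<1/\kappa$ and $x_i,y_i>0$, the second derivative in the direction $(1,-1)$ of that pair is at most $2\kappa-2/\epsilon<0$. Every local minimizer of the penalty problem therefore lies in $\mathcal F$ and is B-stationary for (P).

## 6 Conclusions

On the class $\mathcal C(m,\kappa)$ with $\kappa\ge\kappa_m$, every method built from the two subproblems of Lin and Fukushima needs exponentially many of them in the worst case. For deterministic methods, solving the smoothed problems globally reduces the optimal number of face problems to the order of its square root. Fixing certified indices in those problems reduces it to exactly $m+1$.

These results count exactly solved subproblems. They do not bound arithmetic cost, and the global solution of one smoothed problem may itself be hard. The exponential lower bounds use a condition number $2^{O(m)}$ and give the method no other access to $f$. The orders of $N_L$ and $N_G$ for a fixed condition number remain open.
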